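# A Sharp Curvature Criterion for Non-Reversible Langevin Dynamics on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a constant anti-symmetric drift can accelerate Langevin sampling under a convex constraint. Suppose the Hessian of the potential is bounded below by a matrix $H$. We prove that the skew-reflected dynamics with anti-symmetric matrix $J$ converges in $L^2$ like $2e^{-\Gamma t}$, where $\Gamma=\Gamma(J,H)$ is given by an explicit finite-dimensional formula. The bound does not depend on the dimension, the constraint, or any upper bound on the Hessian, and no rate above $2\Gamma$ holds uniformly over constraints. We then optimize over $J$. For an unconstrained Gaussian, the optimal rate is known to be the arithmetic mean of the eigenvalues of $H$. We show that the optimal rate valid for all convex constraints is, up to universal factors, the geometric mean of the larger half of the eigenvalues. Finally, for each individual target, a drift of norm $a$ gains at most a factor $1+a^2$ in asymptotic variance. An explicit $J$ attains this factor until the rate reaches the order of the median eigenvalue of $H$.

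## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be a convex set, and suppose that we want to draw samples from
$$\pi(dx)\propto e^{-f(x)}\mathbf 1_{\mathcal C}(x)\,dx. \tag{1.1}$$
Projected Langevin Monte Carlo [BEL18] does this by discretizing a reversible diffusion that is reflected normally at $\partial\mathcal C$. The basic guarantee for this diffusion is the Bakry–Émery criterion [BGL14]. If $\nabla^2f\succeq H$ and $H$ has eigenvalues $h_1\le\dots\le h_d$, then the diffusion converges at rate $h_1$ for every convex constraint.

Hwang, Hwang-Ma and Sheu [HHS93, HHS05] showed that an anti-symmetric drift can only improve the rate of a Langevin diffusion. Du, Feng, Tu, Wang and Zhu [DFTWZ25] brought this idea to constrained sampling with the *skew-reflected non-reversible Langevin dynamics* (SRNLD)
$$dX_t=-(I+J)\nabla f(X_t)\,dt+\sqrt2\,dW_t+(I+J)\nu(X_t)\,L(dt). \tag{1.2}$$
Here $J=-J^\top$, $\nu$ is the inner unit normal, and $L$ is the boundary local time. They proved that (1.2) is no slower than the reversible dynamics, and pointed to the difficulty of quantifying the gain.

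The gain is well understood for Gaussians on $\mathbb R^d$. Lelièvre, Nier and Pavliotis [LNP13] proved that the best $J$ raises the rate from $h_1$ to $(h_1+\dots+h_d)/d$; see also [WHC14, GM16]. Their method is a spectral computation that is unavailable once the drift is nonlinear or a wall is present.

For other targets there are comparison principles [RS15, DLP16] and large-drift limits expressed through the invariant subspaces of the flow [FHPS10]. Criteria based on contraction [Mon23] generally need two-sided Hessian bounds to show a gain, and a hard constraint admits no upper bound. Recent work on the constrained problem establishes acceleration through large deviations [AWWZ26] or in a two-dimensional quadratic model [ADW26].

In this paper we quantify the gain for every constant $J$. The governing quantity is
$$\Gamma(J,H):=\min_{z\in\mathbb C^d,\ |z|=1}\ \frac{|H^{1/2}(I+J)z|^2}{1+|z^*Jz|^2}, \tag{1.3}$$
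which equals $h_1$ when $J=0$. The paper makes the following contributions.

- We prove a non-reversible Bakry–Émery criterion. For every convex $\mathcal C$ and every $f$ with $\nabla^2f\succeq H$, the semigroup of (1.2) has norm at most $2e^{-\Gamma t}$ on mean-zero functions (Theorem 2.3). This follows from a functional inequality for which Gaussians are extremal. The curvature may also come from the width of $\mathcal C$, so uniform distributions are covered.

- We prove a converse. Even for the fixed potential $\frac12x^\top Hx$, the worst convex constraint makes this norm at least $e^{-2\Gamma t}$ (Theorem 2.10).

- We solve the resulting optimal drift problem (Theorem 2.11). With $n=\lceil d/2\rceil$,
$$\tfrac14\,\mathsf G(H)\le\sup_J\Gamma(J,H)\le\mathsf G(H),\qquad \mathsf G(H):=(h_{d-n+1}\cdots h_d)^{1/n}. \tag{1.4}$$
Thus the arithmetic mean of [LNP13] cannot be guaranteed under constraints, and $\mathsf G(H)$ takes its place.

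- For each individual target, we show that SRNLD has the asymptotic variance of the reversible diffusion preconditioned by $I+J^\top J$, up to an explicit additive error (Theorem 2.4). This identifies the acceleration available from a drift of given norm (Corollary 2.12).

The closest results of comparable generality concern kinetic Langevin dynamics. Cao, Lu and Wang [CLW23] obtained the optimal order of the rate for convex potentials, and reflecting boundaries are treated in [EL24, DFZ26]. Those proofs use a Gaussian velocity that is independent of the position under the target. The measure (1.1) has no such variable. We use instead a matrix factorization of $J$ and a Bochner estimate on two-forms. The kinetic rate is recovered in Section 3.3.

Section 2 contains the results and their proofs. Section 3 works out three examples.

## 2 Main Results

Throughout, $d\ge2$ and $J$ is a constant real anti-symmetric matrix.

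**Assumption 2.1 (Convexity).** The set $\mathcal C$ is nonempty, open and convex, $f:\mathcal C\to\mathbb R$ is convex, and $\int_{\mathcal C}e^{-f}<\infty$.

**Assumption 2.2 (Curvature).** The real symmetric matrix $H\succeq0$ satisfies at least one of the following conditions.

(a) The function $f(x)-\frac12x^\top Hx$ is convex on $\mathcal C$.

(b) For some $x_0$, we have $(x-x_0)^\top H(x-x_0)\le\frac16$ on $\mathcal C$.

The domain may be unbounded or have corners, $f$ need not be differentiable, and $H$ may be singular.

### 2.1 The generator

We write $\mathbb E$ for integration against $\pi$, and $|\cdot|$ for the Euclidean or Frobenius norm. Functions and vector fields are complex-valued unless stated otherwise. The inner product $\langle\cdot,\cdot\rangle$ of $L^2(\pi)$ is conjugate-linear in its first argument, and its norm is $\|\cdot\|$.

Let $H^1(\pi)$ consist of the functions in $L^2(\pi)$ whose weak gradient on $\mathcal C$ lies in $L^2(\pi)$. For a square-integrable vector field $v$, we write $\delta v=F$ if
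$$\langle\nabla\varphi,v\rangle=\langle\varphi,F\rangle\qquad\text{for all }\varphi\in H^1(\pi).$$
For smooth data this means that $F=\nabla f\cdot v-\operatorname{div}v$ and that $v$ is tangent to $\partial\mathcal C$. Define
$$\mathcal Lg:=-\delta\big((I-J)\nabla g\big) \tag{2.1}$$
on the set $\mathcal D(\mathcal L)$ of $g\in H^1(\pi)$ for which the right side exists in $L^2(\pi)$. This is the operator of a closed sectorial form with real part $\|\nabla g\|^2$. It therefore generates a contraction semigroup $P_t$.

For smooth data on a bounded domain, $\mathcal Lg=\Delta g-(I+J)\nabla f\cdot\nabla g$, with boundary condition $\nabla g\cdot(I+J)\nu=0$. This is the generator of (1.2); see [DFTWZ25, Lemma 2.4]. For general data we take (2.1) as the definition of SRNLD.

Every log-concave probability measure satisfies a Poincaré inequality whose constant is at most a universal multiple of its second moment [KLS95, Bob99]. We use two consequences. First, $\mathcal L$ has a bounded inverse on the space $L^2_0(\pi)$ of mean-zero functions. Second, the space
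$$\mathcal G:=\{\nabla u:u\in H^1(\pi)\}$$
is closed and consists of all square-integrable curl-free fields. We write $\Pi$ for the orthogonal projection onto $\mathcal G$, and $\Pi^\perp=I-\Pi$.

Let $\|P_t\|_0$ be the operator norm on $L^2_0(\pi)$. The convergence rate, and the asymptotic variance of a real $F\in L^2_0(\pi)$, are
$$\lambda_J:=-\lim_{t\to\infty}\frac1t\log\|P_t\|_0,\qquad \sigma_J^2(F):=2\int_0^\infty\langle F,P_tF\rangle\,dt=2\langle F,(-\mathcal L)^{-1}F\rangle.$$
The reversible values are $\lambda_0$ and $\sigma_0^2$.

### 2.2 Convergence analysis

Our first main result is the curvature criterion.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, let $\Gamma=\Gamma(J,H)$. Then every $g\in\mathcal D(\mathcal L)$ satisfies*
$$\Gamma\,|\langle g,\mathcal Lg\rangle|^2\le\|\nabla g\|^2\,\|\mathcal Lg\|^2. \tag{2.2}$$
*Moreover, for all $t\ge0$,*
$$\|P_t\|_0\le2e^{-\Gamma t}. \tag{2.3}$$
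*In particular, $\mathrm{TV}(\mathrm{Law}(X_t),\pi)\le\chi^2(\mathrm{Law}(X_0)\,\|\,\pi)^{1/2}e^{-\Gamma t}$.*

For $J=0$, inequality (2.2) is the integrated Bakry–Émery inequality $h_1\|\nabla g\|^2\le\|\mathcal Lg\|^2$. The constant in (2.2) is optimal for every $J$ and every $H\succ0$. Indeed, take $\mathcal C=\mathbb R^d$ and $f=\frac12x^\top Hx$. Equality then holds for the linear function $g$ with $(I-J)\nabla g=(I+J)z$, where $z$ minimizes (1.3).

For unit $z$ we have $|(I+J)z|^2=1+|Jz|^2\ge1+|z^*Jz|^2$. Hence $\Gamma\ge h_1$. When $H\succ0$, the inequality is strict unless the lowest eigenspace of $H$ contains a nonzero $J$-invariant subspace.

The second result adapts to the individual target. Put $K:=I+J^\top J$. Let $\bar\lambda$ and $\bar\sigma^2$ be the spectral gap and asymptotic variance of the reversible diffusion with Dirichlet form $\mathbb E[\nabla g^*K\nabla g]$. Let $\Lambda\in[0,\infty]$ be the largest constant such that
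$$\Lambda\,|z^*Jz|^2\le|H^{1/2}(I+J)z|^2\qquad\text{for all unit }z\in\mathbb C^d.$$

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2, every real $F\in L^2_0(\pi)$ satisfies $\sigma_J^2(F)\ge\bar\sigma^2(F)$. If $\Lambda>0$, then also*
$$\sigma_J^2(F)\le\bar\sigma^2(F)+\frac{2\|F\|^2}{\Lambda},\qquad \|P_t\|_0\le2\exp\Big(-\frac{t}{\bar\lambda^{-1}+\Lambda^{-1}}\Big). \tag{2.4}$$

The two theorems rest on five lemmas. The first converts a bound on the numerical range of $J$ into a factorization. It is a real variant of Ando's description of operators of numerical radius one [And73].

**Lemma 2.5.** *Let $Q$ be real symmetric, with $|z^*Jz|^2\le z^*Qz$ for all unit $z\in\mathbb C^d$. Then there is a real matrix $Y$ with $J=\frac12(Y-Y^\top)$ and $Y^\top Y\preceq Q$.*

*Proof.* The hypothesis says that the Hermitian matrix $t^2I+2t\,iJ+Q$ is positive semidefinite for every real $t$. A monic quadratic matrix polynomial with this property equals $(tI+X)^*(tI+X)$ for some complex matrix $X$. This is the matrix Fejér–Riesz theorem [GLR82, Chapter 12]. Thus $X+X^*=2iJ$ and $X^*X=Q$.

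Let $Y$ be the entrywise imaginary part of $X$. Then $Y-Y^\top=2J$, and $|Yx|^2\le|Xx|^2=x^\top Qx$ for real $x$. ∎

We call the data *regular* if $\mathcal C$ is bounded with smooth boundary and $f$ is smooth on $\overline{\mathcal C}$. The next lemma is a form of the Bochner–Reilly inequality. In case (b) we use a concave weight, in the manner of Donnelly and Fefferman [DF83].

**Lemma 2.6.** *Suppose the data are regular. Let $v_1,\dots,v_m$ be smooth real vector fields tangent to $\partial\mathcal C$, and suppose that $T:=\sum_j\operatorname{tr}((Dv_j)^2)\ge0$ pointwise. Then*
$$\mathbb E\Big[\frac T3+\sum_jv_j^\top Hv_j\Big]\le\sum_j\|\delta v_j\|^2.$$

*Proof.* Let $v$ be one of the fields and put $b=(Dv)v$. Direct differentiation gives
$$v\cdot\nabla(\delta v)=v^\top\nabla^2f\,v+\operatorname{tr}((Dv)^2)+\nabla f\cdot b-\operatorname{div}b.$$
Differentiating $v\cdot\nu=0$ along the boundary gives $b\cdot\nu=-v\cdot(D\nu)v\ge0$, since $\mathcal C$ is convex. Hence, for a smooth weight $\psi\ge0$,
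$$\mathbb E[\psi(\nabla f\cdot b-\operatorname{div}b)]\ge\mathbb E[\nabla\psi\cdot b]=\mathbb E\big[(v\cdot\nabla\psi)\,\delta v-v^\top\nabla^2\psi\,v\big].$$
We also have $\mathbb E[\psi(\delta v)^2]=\mathbb E[v\cdot\nabla(\psi\,\delta v)]$. Combining these relations,
$$\mathbb E\big[\psi(\delta v)^2-2(v\cdot\nabla\psi)\delta v\big]\ge\mathbb E\big[\psi\operatorname{tr}((Dv)^2)+v^\top(\psi\nabla^2f-\nabla^2\psi)v\big]. \tag{2.5}$$
Take $\psi=1$ and sum over $j$. This proves the lemma in case (a), and it gives $\mathbb ET\le\sum_j\|\delta v_j\|^2$ in both cases.

In case (b), translate so that $x_0=0$ and take $\psi=\frac16-x^\top Hx$. Then
$$\psi(\delta v)^2+4(v^\top Hx)\,\delta v\le(\psi+4x^\top Hx)(\delta v)^2+v^\top Hv\le\tfrac23(\delta v)^2+v^\top Hv.$$
Since $-\nabla^2\psi=2H$ and $\psi T\ge0$, summing (2.5) gives $\mathbb E\sum_jv_j^\top Hv_j\le\frac23\sum_j\|\delta v_j\|^2$. Adding one third of the bound on $\mathbb ET$ finishes the proof. ∎

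To treat general data, we exhaust $\mathcal C$ by smooth bounded convex domains $\mathcal C_k$ with $\overline{\mathcal C_k}\subset\mathcal C$. We choose mollifications $f_k$ of $f$ with $|f_k-f|\le1/k$ on $\mathcal C_k$. These data are regular and satisfy Assumption 2.2 with the same $H$. The corresponding measures $\pi_k$ satisfy $\sup_{\mathcal C_k}|d\pi_k/d\pi-1|\to0$. Their second moments are bounded, and hence so are their Poincaré constants.

**Lemma 2.7.** *For $F\in L^2_0(\pi)$, the unique $w\in\mathcal G$ with $\delta w=F$ has components in $H^1(\pi)$, and*
$$\tfrac13\|Dw\|^2+\|H^{1/2}w\|^2\le\|F\|^2.$$

*Proof.* We may assume that $F$ is real. Choose $F_k$ smooth on $\overline{\mathcal C_k}$, with $\pi_k$-mean zero, such that $F_k\mathbf 1_{\mathcal C_k}\to F$ in $L^2(\pi)$. The Neumann problem on $\mathcal C_k$ gives a smooth tangent gradient field $w_k$ with $\nabla f_k\cdot w_k-\operatorname{div}w_k=F_k$. Since $Dw_k$ is symmetric, Lemma 2.6 applies with $T=|Dw_k|^2$. The Poincaré inequality also bounds $w_k$ in $L^2(\pi_k)$.

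Extend $w_k$ and $Dw_k$ by zero, and pass to weak limits in $L^2(\pi)$ along a subsequence. The limit $w$ is curl-free, and its derivative is the limit of $Dw_k$. Testing the equation for $w_k$ against the restriction of any $\varphi\in H^1(\pi)$ shows that $\delta w=F$. The inequality follows by weak lower semicontinuity. ∎

Lemma 2.7 controls $Yw$ whenever $Y^\top Y$ is dominated by $H$. It gives no control of $Y^\top w$, which may be very large. The next lemma shows that $Y^\top w$ is nevertheless close to a gradient. The proof applies Hörmander's $L^2$ method [Hör65] to two-forms. Related Brascamp–Lieb inequalities for forms appear in [LeP17].

**Lemma 2.8.** *Let $Y$ be a real matrix with $\theta\,Y^\top Y\preceq H$ for some $\theta>0$. Then every vector field $w$ with components in $H^1(\pi)$ satisfies*
$$\theta\,\|\Pi^\perp(Y^\top w)\|^2\le\|Dw\|^2.$$

*Proof.* We may assume that $w$ is real. Suppose first that the data are regular and $w$ is smooth.

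We use the weighted Hodge decomposition [Sch95, LeP17]. The operator $d\delta+\delta d$ on one-forms, with boundary conditions $\iota_\nu\eta=0$ and $\iota_\nu d\eta=0$, is self-adjoint in $L^2(\pi)$ and defines an elliptic boundary value problem. Its kernel is trivial, because a closed form on $\mathcal C$ is a gradient, and a gradient $\eta$ with $\delta\eta=0$ vanishes. Hence $(d\delta+\delta d)\eta=Y^\top w$ has a smooth solution. In coordinates, after fixing the sign of $\eta$,
$$Y^\top w=\nabla u+Z,\qquad Z_j=\delta\Omega_j,\qquad\Omega_{ji}=\partial_i\eta_j-\partial_j\eta_i.$$
Here the rows $\Omega_j$ of the anti-symmetric matrix $\Omega$ are tangent to the boundary.

The identity $\partial_k\Omega_{ji}-\partial_i\Omega_{jk}=\partial_j\Omega_{ki}$, squared and summed over all indices, gives
$$\sum_j\operatorname{tr}((D\Omega_j)^2)=\sum_{i,j,k}\partial_k\Omega_{ji}\,\partial_i\Omega_{jk}=\frac12\sum_{i,j,k}(\partial_k\Omega_{ji})^2\ge0.$$
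Lemma 2.6 therefore applies to the rows of $\Omega$. Using $\Omega^\top=-\Omega$, we get
$$\|Z\|^2\ge\mathbb E\operatorname{tr}(\Omega^\top H\Omega)\ge\theta\|Y\Omega\|^2.$$
Anti-symmetry also gives $\langle Z,\nabla u\rangle=\mathbb E\sum_{i,j}\Omega_{ji}\partial_i\partial_ju=0$. Consequently,
$$\|Z\|^2=\langle Z,Y^\top w\rangle=\mathbb E\sum_{k,i}(Y\Omega)_{ki}\,\partial_iw_k\le\theta^{-1/2}\|Z\|\,\|Dw\|.$$
So $Y^\top w$ lies within distance $\theta^{-1/2}\|Dw\|$ of $\mathcal G$. By density, the same holds for all $w\in H^1$ when the data are regular.

In general, apply this to the restriction of $w$ to $\mathcal C_k$. We obtain curl-free fields $\xi_k$ on $\mathcal C_k$ with
$$\theta\|Y^\top w-\xi_k\|^2_{L^2(\pi_k)}\le\|Dw\|^2_{L^2(\pi_k)}.$$
Any weak limit point $\xi$ of $\xi_k\mathbf 1_{\mathcal C_k}$ belongs to $\mathcal G$ and satisfies $\theta\|Y^\top w-\xi\|^2\le\|Dw\|^2$. ∎

For the rest of this subsection we use the coordinates $y=K^{-1/2}x$. The symbols $\nabla$, $D$, $\delta$ and $\Pi$ now refer to these coordinates. Assumption 2.2 holds with
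$$\widetilde H:=K^{1/2}HK^{1/2}$$
in place of $H$, and so do Lemmas 2.7 and 2.8. Since $K=(I+J)(I-J)$, the generator becomes
$$\mathcal Lg=-\delta\big((I+J)^{-1}\nabla g\big).$$
The reversible form that defines $\bar\lambda$ and $\bar\sigma^2$ becomes $\|\nabla g\|^2$. The matrix $K^{-1/2}(I+J)$ is orthogonal and commutes with $J$. Therefore $\Gamma$ and $\Lambda$ are the largest constants such that, for all unit $z$,
$$\Gamma\,(1+|z^*Jz|^2)\le z^*\widetilde Hz,\qquad\Lambda\,|z^*Jz|^2\le z^*\widetilde Hz. \tag{2.6}$$

The following lemma is the central estimate. Splitting the flux into a gradient and a divergence-free part, which gives the first inequality, is familiar from variational principles for non-reversible processes [FP94, GL14].

**Lemma 2.9.** *Suppose that $J=\frac12(Y-Y^\top)$ with $Y$ real, and that $\theta\,Y^\top Y\preceq\widetilde H$ with $\theta>0$. For $F\in L^2_0(\pi)$, let $w\in\mathcal G$ solve $\delta w=F$, and put $\zeta=\langle F,(-\mathcal L)^{-1}F\rangle$. Then*
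$$\operatorname{Re}\zeta\ge\|w\|^2,\qquad|\zeta|^2\le\Big(\|w\|^2+\|Yw\|^2+\frac{\|Dw\|^2}{3\theta}\Big)\operatorname{Re}\zeta.$$
*The first inequality needs no hypothesis on $Y$.*

*Proof.* Let $g=(-\mathcal L)^{-1}F$ and $\Phi=(I+J)^{-1}\nabla g$, so that $\delta\Phi=F$. Then $\Pi\Phi=w$. Write $\Phi=w+Z$ with $Z\perp\mathcal G$. We have
$$\zeta=\langle w,\nabla g\rangle=\zeta_1+\zeta_2,\qquad\zeta_1:=\|w\|^2+\langle w,Jw\rangle,\qquad\zeta_2:=\langle w,JZ\rangle.$$

For the first term, $\langle w,Jw\rangle=i\operatorname{Im}\langle w,Yw\rangle=i\operatorname{Im}\langle w,\Pi Yw\rangle$. Hence
$$\operatorname{Re}\zeta_1=\|w\|^2,\qquad|\zeta_1|^2\le R_1\operatorname{Re}\zeta_1,\qquad R_1:=\|w\|^2+\|\Pi Yw\|^2.$$

For the second term, we use
$$0=\langle Z,\nabla g\rangle=\|Z\|^2+\langle Z,JZ\rangle+\langle Z,Jw\rangle.$$
The middle term is purely imaginary, and the last term equals $-\overline{\zeta_2}$. Thus $\operatorname{Re}\zeta_2=\|Z\|^2$, which proves the first inequality. Since $\zeta_2=-\langle\Pi^\perp Jw,Z\rangle$, we also have
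$$|\zeta_2|^2\le R_2\operatorname{Re}\zeta_2,\qquad R_2:=\|\Pi^\perp Jw\|^2.$$

The triangle and Cauchy–Schwarz inequalities now give $|\zeta|^2\le(R_1+R_2)\operatorname{Re}\zeta$. By the inequality $\frac14(\alpha+\beta)^2\le\alpha^2+\frac13\beta^2$ and Lemma 2.8,
$$R_2\le\|\Pi^\perp Yw\|^2+\tfrac13\|\Pi^\perp Y^\top w\|^2\le\|\Pi^\perp Yw\|^2+\frac{\|Dw\|^2}{3\theta}.$$
Finally, $\|\Pi Yw\|^2+\|\Pi^\perp Yw\|^2=\|Yw\|^2$. ∎

*Proof of Theorem 2.3.* We may assume that $\Gamma>0$. By (2.6), Lemma 2.5 applies with $Q=\widetilde H/\Gamma-I$. It gives $Y$ with $\Gamma(I+Y^\top Y)\preceq\widetilde H$. Lemma 2.9 with $\theta=\Gamma$, followed by Lemma 2.7, yields
$$\Gamma|\zeta|^2\le\big(\|\widetilde H^{1/2}w\|^2+\tfrac13\|Dw\|^2\big)\operatorname{Re}\zeta\le\|F\|^2\operatorname{Re}\zeta. \tag{2.7}$$
For $F=-\mathcal Lg$ we have $|\zeta|=|\langle g,\mathcal Lg\rangle|$ and $\operatorname{Re}\zeta=\|\nabla_xg\|^2$. This proves (2.2).

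Inequality (2.7) says that the numerical range of $G:=(-\mathcal L)^{-1}$ on $L^2_0(\pi)$ lies in the closed disc
$$\mathbb D=\{\zeta:\Gamma|\zeta|^2\le\operatorname{Re}\zeta\}=\{0\}\cup\{\zeta:\operatorname{Re}(1/\zeta)\ge\Gamma\}.$$
We use a theorem of Okubo and Ando [OA75]. If the numerical range of a bounded operator $G$ lies in a closed disc $\mathbb D$, then $\|r(G)\|\le2\sup_{\mathbb D}|r|$ for every rational function $r$ without poles in $\mathbb D$. For $r(\zeta)=(\zeta/(\zeta+t/k))^k$, this gives
$$\big\|(I-\tfrac tk\mathcal L)^{-k}\big\|_0\le2\,(1+\Gamma t/k)^{-k}.$$
The operators on the left converge strongly to $P_t$ as $k\to\infty$, which proves (2.3). The total variation bound follows by applying the adjoint of $P_t$ to the initial density and using Cauchy–Schwarz. ∎

*Proof of Theorem 2.4.* In the present coordinates, $\bar\sigma^2(F)=2\|w\|^2\le2\|F\|^2/\bar\lambda$. For real $F$, the number $\zeta=\sigma_J^2(F)/2$ is real. So the lower bound is the first inequality of Lemma 2.9.

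The remaining claims are trivial if $J=0$. Otherwise, apply Lemma 2.5 with $Q=\widetilde H/\Lambda$, then Lemma 2.9 with $\theta=\Lambda$, and then Lemma 2.7. This gives
$$|\zeta|^2\le\big(\|w\|^2+\Lambda^{-1}\|F\|^2\big)\operatorname{Re}\zeta.$$
For real $F$ this is the variance bound. For complex $F$ it implies $|\zeta|^2\le(\bar\lambda^{-1}+\Lambda^{-1})\|F\|^2\operatorname{Re}\zeta$, and the semigroup bound follows as above. ∎

### 2.3 Sharpness of the criterion

We return to the original coordinates. The next result shows that $\Gamma$ is the worst-case rate, within a factor of two, for every pair $(J,H)$.

**Theorem 2.10.** *Let $H\succ0$ and $\Gamma=\Gamma(J,H)$.*

*(i) For $f=\frac12x^\top Hx$ and every $t\ge0$,*
$$e^{-2\Gamma t}\le\sup_{\mathcal C}\|P_t\|_0\le2e^{-\Gamma t},$$
*where the supremum is over all nonempty open convex sets.*

*(ii) The infimum of $\lambda_J$ over all $(\mathcal C,f)$ satisfying Assumptions 2.1 and 2.2(a) lies in $[\Gamma,2\Gamma]$.*

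*Proof.* One side of each statement is Theorem 2.3. For the other side, we find a slow line or plane and then concentrate the target near it.

*Step 1: a slow subspace.* Let $B=(I-J)^{-1}$. If $u=(I+J)z$, then $u^*Bu=z^*u=|z|^2+z^*Jz$. Thus (1.3) can be written as
$$\frac1\Gamma=\max_{u^*Hu=1}\frac{|u^*Bu|^2}{\operatorname{Re}(u^*Bu)}. \tag{2.8}$$
Let $u$ be a maximizer, and take a real plane containing $\operatorname{Re}u$ and $\operatorname{Im}u$. The symmetric part of $B$ is positive definite. So this plane has an $H$-orthonormal basis $e_1,e_2$ with
$$(e_i^\top Be_j)_{i,j}=\begin{pmatrix}s_1&\omega\\-\omega&s_2\end{pmatrix},\qquad s_1,s_2>0.$$
Define
$$\rho:=\min\Big\{\frac1{s_1},\ \frac1{s_2},\ \frac{s_1+s_2}{2(s_1s_2+\omega^2)}\Big\}.$$
Let $t_1,t_2$ be the squared moduli of the coordinates of $u$, so that $t_1+t_2=1$. Then $\operatorname{Re}(u^*Bu)=s_1t_1+s_2t_2$, and
$$\begin{aligned}|u^*Bu|^2&\le s_1^2t_1^2+s_2^2t_2^2+4(s_1s_2+\omega^2)t_1t_2\\&\le\rho^{-1}\big(s_1t_1^2+s_2t_2^2+2(s_1+s_2)t_1t_2\big)\le2\rho^{-1}(s_1t_1+s_2t_2).\end{aligned}$$
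Hence $\rho\le2\Gamma$.

The third number in the definition of $\rho$ is half the trace of the inverse of the displayed matrix. Therefore one of the matrices $E=(e_1)$, $(e_2)$ or $(e_1\ e_2)$ has the following property: $(E^\top BE)^{-1}$ has an eigenvalue $\lambda$ with $0<\operatorname{Re}\lambda\le2\Gamma$. Let $N$ be the range of this $E$, and let $W$ be its $H$-orthogonal complement. Write $x=x_N+x_W$ accordingly.

*Step 2: proof of (ii).* On $\mathcal C=\mathbb R^d$, take $f=\frac12x^\top H_sx$, where
$$x^\top H_sx=x_N^\top Hx_N+s\,x_W^\top Hx_W,\qquad s\ge1.$$
For $g(x)=(Bv)^\top x$, formula (2.1) gives $-\mathcal Lg=v^\top H_sx$. So the reciprocals of the eigenvalues of $H_s^{-1}B$ are eigenvalues of $-\mathcal L$ on $L^2_0(\pi)$. As $s\to\infty$, we have $H_s^{-1}B\to EE^\top B$, which has the eigenvalue $1/\lambda$. Hence $\limsup_{s\to\infty}\lambda_J\le2\Gamma$.

*Step 3: proof of (i).* Take $f=\frac12x^\top Hx$ and $\mathcal C=\{|x_W|<\varepsilon\}$. Under $\pi$, the component $x_N$ is a Gaussian whose law does not depend on $\varepsilon$. Choose $v\ne0$ in the complexification of $N$ with $E^\top(Hv-\lambda Bv)=0$, and put $g(x)=(Bv)^\top x$.

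The function $g$ has mean zero by symmetry. Its flux $(I-J)\nabla g=v$ is constant and parallel to $N$. Integration by parts along $N$ shows that $g\in\mathcal D(\mathcal L)$ and
$$-\mathcal Lg=v^\top Hx_N=\lambda(Bv)^\top x_N=\lambda g-\lambda(Bv)^\top x_W.$$
As $\varepsilon\to0$, the last term is $O(\varepsilon)$, while $\|g\|$ tends to $|H^{1/2}v|/|\lambda|>0$. Duhamel's formula gives $\|P_tg-e^{-\lambda t}g\|=O(\varepsilon t)$. Letting $\varepsilon\to0$ proves the claim. ∎

### 2.4 The optimal anti-symmetric matrix

We now optimize over $J$. Recall that $n=\lceil d/2\rceil$ and that $\mathsf G(H)$ is the geometric mean of the $n$ largest eigenvalues of $H$.

**Theorem 2.11.** *For every $H\succ0$,*
$$\tfrac14\,\mathsf G(H)\le\sup_J\Gamma(J,H)\le\mathsf G(H).$$
*Consequently, with the infimum taken as in Theorem 2.10(ii),*
$$\tfrac14\,\mathsf G(H)\le\sup_J\ \inf_{(\mathcal C,f)}\lambda_J\le2\,\mathsf G(H).$$

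*Proof.* By Theorem 2.10, it suffices to prove the first statement. We write (2.8) as
$$\frac1\Gamma=\max_{u\ne0}\frac{|z^*u|^2}{|z|^2\,u^*Hu},\qquad z=(I+J)^{-1}u. \tag{2.9}$$

*Upper bound.* The spectrum of $J$ is purely imaginary and symmetric about zero. So there are orthonormal vectors $e_1,\dots,e_n\in\mathbb C^d$ with $Je_j=ia_je_j$ and $a_1\ge\dots\ge a_n\ge0$. Let $u\in e_j+\operatorname{span}(e_1,\dots,e_{j-1})$, and let $z_k$ be the coordinates of $z$ in these vectors. Then
$$|z^*u|=\Big|\sum_{k\le j}|z_k|^2(1+ia_k)\Big|\ge|z|^2\sqrt{1+a_j^2},\qquad|z|^2\ge|z_j|^2=\frac1{1+a_j^2}.$$
Thus $|z^*u|^2\ge|z|^2$, and (2.9) gives $u^*Hu\ge\Gamma$.

The minimum of $u^*Hu$ over such $u$ is the $j$-th Cholesky pivot of the Hermitian matrix $(e_k^*He_l)_{k,l\le n}$. Its determinant is therefore at least $\Gamma^n$. By Cauchy interlacing, the same determinant is at most $\mathsf G(H)^n$.

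*Lower bound.* Let $U$ be the span of eigenvectors for the $n$ largest eigenvalues, and write $\mathsf G=\mathsf G(H)$. There is an orthonormal basis $p_1,\dots,p_n$ of $U$ such that
$$\min\{x^\top Hx:x\in p_j+\operatorname{span}(p_1,\dots,p_{j-1})\}=\mathsf G\qquad\text{for every }j. \tag{2.10}$$
This is the geometric mean decomposition [JHL05]. To construct it, choose a unit vector $p_1\in U$ with $p_1^\top Hp_1=\mathsf G$, which exists by the intermediate value theorem. The Schur complement of $H|_U$ on $U\cap p_1^\perp$ has determinant $\mathsf G^{n-1}$, so the construction can be repeated.

Let $q_1,\dots,q_{d-n}$ be an orthonormal basis of $U^\perp$, and set
$$J^{(s)}=\sum_{j=1}^{d-n}s^{\,n+1-j}A_j,\qquad A_j=q_jp_j^\top-p_jq_j^\top.$$
Split $\mathbb C^d$ into the $n$ blocks $\operatorname{span}(q_j,p_j)$, where the last block is $\operatorname{span}(p_n)$ if $d$ is odd. On block $j$, the matrix $(I+J^{(s)})^{-1}$ multiplies lengths by a number $c_j$, and $c_j/c_{j+1}\to0$ as $s\to\infty$.

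Take any sequence $s\to\infty$. Let $u^{(s)}$ be a maximizer in (2.9) with $|H^{1/2}u^{(s)}|=1$. Along a subsequence, $u^{(s)}\to u$ and $z^{(s)}/|z^{(s)}|\to\hat z$. Then $1/\Gamma(J^{(s)},H)\to|\hat z^*u|^2$.

Let $u_j$ be the last nonzero block of $u$, and let $\beta$ be its $p_j$-coordinate. Since $c_k/c_j\to0$ for $k<j$, the blocks of $\hat z$ before the $j$-th vanish. Hence $\hat z^*u=\hat z_j^*u_j$. If block $j$ is a line, this has modulus at most $|\beta|$. Otherwise $\hat z_j$ is a multiple of $A_ju_j$, and
$$|\hat z_j^*u_j|\le\frac{|u_j^*A_ju_j|}{|u_j|}\le2|\beta|.$$

Finally, $H$ preserves $U$ and $U^\perp$, and the $U$-component of $u$ lies in $\operatorname{span}(p_1,\dots,p_j)$. Applying (2.10) to its real and imaginary parts gives $1=u^*Hu\ge\mathsf G|\beta|^2$. Therefore $\liminf_{s\to\infty}\Gamma(J^{(s)},H)\ge\mathsf G/4$. ∎

The matrices used in this proof can have very large norm. For a prescribed norm there is a simpler choice. Let $H\succeq0$ have median eigenvalue $h_*:=h_{\lfloor d/2\rfloor+1}>0$. Take orthonormal eigenvectors $p_1,\dots,p_n$ for the $n$ largest eigenvalues and $q_1,\dots,q_{d-n}$ for the others. For $a\ge0$, put
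$$J_a:=a\sum_{j=1}^{d-n}(q_jp_j^\top-p_jq_j^\top).$$

**Corollary 2.12.** *Suppose Assumptions 2.1 and 2.2 hold with $h_*>0$, and let $F\in L^2_0(\pi)$ be real.*

*(i) Every $J$ with $\|J\|_{\mathrm{op}}\le a$ satisfies $\sigma_J^2(F)\ge\sigma_0^2(F)/(1+a^2)$. If $\|P_t\|_0\le Ce^{-\rho t}$ for all $t$, then $\rho\le C(1+a^2)\lambda_0$.*

*(ii) We have $\Gamma(J_a,H)\ge\min\{(1+a^2)h_1,\ h_*/4\}$.*

*(iii) Let $c=4$ for even $d$ and $c=5$ for odd $d$. For $J=J_a$,*
$$\sigma_J^2(F)\le\frac{\sigma_0^2(F)}{1+a^2}+\frac{2c\|F\|^2}{h_*},\qquad\|P_t\|_0\le2e^{-t/\tau},\qquad\tau:=\frac1{(1+a^2)\lambda_0}+\frac c{h_*}.$$

*Proof.* (i) Since $K\preceq(1+a^2)I$, we have $\bar\sigma^2\ge\sigma_0^2/(1+a^2)$. The first claim follows from Theorem 2.4. For the second, note that $\sigma_J^2(F)\le2C\|F\|^2/\rho$, while $\sup_F\sigma_0^2(F)/\|F\|^2=2/\lambda_0$.

(ii) Write a unit vector as $z=(z_q,z_p,z_0)$, where $z_0$ is the unpaired $p_n$-coordinate when $d$ is odd. Then $|z^*J_az|^2\le4a^2|z_p|^2$, and
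$$z^*\widetilde Hz\ge(1+a^2)\big(h_1|z_q|^2+h_*|z_p|^2\big)+h_*|z_0|^2.$$
By (2.6), this proves (ii). It also shows that $\Lambda\ge h_*/4$.

(iii) For even $d$ we have $K=(1+a^2)I$, and the claim is Theorem 2.4. For odd $d$, use the formula
$$\tfrac12\bar\sigma^2(F)=\min\{\mathbb E[v^\top K^{-1}v]:\delta v=F\}.$$
Take for $v$ the field $w$ of Lemma 2.7 in the original coordinates. This gives
$$\tfrac12\bar\sigma^2(F)\le\frac{\|w\|^2}{1+a^2}+\|p_n^\top w\|^2\le\frac{\sigma_0^2(F)}{2(1+a^2)}+\frac{\|F\|^2}{h_*}.$$
Taking the supremum over unit $F$ gives $\bar\lambda^{-1}\le((1+a^2)\lambda_0)^{-1}+h_*^{-1}$. Theorem 2.4 again applies. ∎

**Remark 2.13.** For quadratic potentials, Proposition 2.16 of [DFTWZ25] states a rate proportional to the smallest eigenvalue of $I+J^\top J$, with no restriction on the size of $J$. Some restriction is necessary. On a disc with a radial potential, $\mathcal L$ acts on radial functions independently of $J$, so the rate stays bounded as $J$ grows. The proof there differentiates the quadratic form of $(I+J)^{-1}$ as if this matrix were symmetric. Corollary 2.12(ii) shows that the predicted factor $1+a^2$ does hold in $L^2$ for $J_a$, as long as $(1+a^2)h_1\le h_*/4$.

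**Remark 2.14.** The matrix $H$ cannot be replaced by the inverse covariance of $\pi$. Let $f=(1+x^\top Ax)^{1/2}$ on $\mathbb R^d$, so that the covariance is proportional to $A^{-1}$. Let $\alpha$ be the smallest eigenvalue of $A\succ0$, with unit eigenvector $e$. We have
$$\mathcal L(e^{f/2}\varphi)=e^{f/2}\big(\Delta\varphi-J\nabla f\cdot\nabla\varphi+(\tfrac12\Delta f-\tfrac14|\nabla f|^2)\varphi\big).$$
Insert $\varphi_k(x)=\varphi((x-k^2e)/k)$ for a smooth bump function $\varphi$. On the support of $\varphi_k$, we have $|\nabla f|^2\to\alpha$ and $\Delta f\to0$. Thus $-\alpha/4$ is an approximate eigenvalue of $\mathcal L$. Hence $\lambda_J\le\alpha/4$ for every $J$, however large the other eigenvalues of $A$ are.

## 3 Examples

### 3.1 Truncated Gaussian distributions

Let $f=\frac12x^\top Hx$ with $d$ even, $h_1=1$ and $h_d=\kappa$. The table lists the rates up to universal factors. The two middle columns are the best rates that hold uniformly over all convex constraints.

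| Spectrum of $H$ | $J=0$ | Optimal $J$, any constraint | Optimal $J$, no constraint [LNP13] |
|---|---|---|---|
| $d/2$ eigenvalues equal to $\kappa$ | $1$ | $\kappa$ | $\kappa$ |
| $h_i=\kappa^{(i-1)/(d-1)}$ | $1$ | $\kappa^{(3d-2)/(4d-4)}$ | at least $\kappa/d$ |
| $(1,\dots,1,\kappa)$ | $1$ | $\kappa^{2/d}$ | $1+\kappa/d$ |

In the first row, $J_a$ with $a=\sqrt\kappa/2$ removes the condition number for every constraint. In the last row, a single stiff direction accelerates the unconstrained Gaussian. For any fixed $J$, however, some convex constraint removes nearly all of this gain.

### 3.2 Obliquely reflected Brownian motion

Let $f=0$, and let $\mathcal C$ be a bounded convex planar domain of width $\ell$. Then (1.2) is Brownian motion reflected at a constant angle $\vartheta$ from the normal, with $a=|\tan\vartheta|$. Assumption 2.2(b) holds with $H=\frac{2}{3\ell^2}pp^\top$, where $p$ is the direction of least width. Corollary 2.12 gives
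$$\frac{\cos^2\vartheta}{\lambda_0}\le\sup_F\frac{\sigma_J^2(F)}{2\|F\|^2}\le\tau:=\frac{\cos^2\vartheta}{\lambda_0}+6\ell^2,\qquad\|P_t\|_0\le2e^{-t/\tau}.$$
Normal reflection relaxes on the time scale of the squared diameter. Sufficiently oblique reflection reduces this to the squared width. The same bounds hold with $J_a$ in every even dimension, provided that $\mathcal C$ lies within distance $\ell/2$ of an affine subspace of dimension $d/2$.

### 3.3 Kinetic Langevin dynamics

Let $M$ be a constant matrix with positive definite symmetric part $S$. The substitution $x\mapsto S^{-1/2}x$ turns
$$dX_t=-M\nabla f(X_t)\,dt+\sqrt{2S}\,dW_t+M\nu(X_t)\,L(dt)$$
into (1.2). Our results therefore cover all such diffusions.

For example, take $f(q,p)=U(q)+\frac12|p|^2$ with $U$ convex, and
$$M=\begin{pmatrix}\varepsilon I&-I\\ I&\gamma I\end{pmatrix}.$$
After the substitution we are in the setting of Corollary 2.12, with $a=(\varepsilon\gamma)^{-1/2}$ and $h_*=\gamma$.

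Suppose that $e^{-U}$ has spectral gap $m$ and that $\varepsilon m\le\gamma$. Then $\lambda_0=\varepsilon m$, so $\tau\le\gamma/m+4/\gamma$. The choice $\gamma=2\sqrt m$ gives $\|P_t\|_0\le2e^{-\sqrt m\,t/4}$. If $U$ is $m$-strongly convex, Corollary 2.12(ii) gives $2e^{-\sqrt m\,t/2}$.

Both bounds are uniform in $\varepsilon$. On the whole space with $\nabla U$ Lipschitz, they pass to $\varepsilon=0$ by continuous dependence of the solution on the coefficients. This recovers the $\sqrt m$ rate of [CLW23] with explicit constants.

## 4 Conclusion

We showed that the explicit number $\Gamma(J,H)$ determines, within a factor of two, the worst-case convergence rate of skew-reflected non-reversible Langevin dynamics under the curvature bound $H$. The best rate that one anti-symmetric matrix can guarantee for all convex constraints is of the order of the geometric mean of the larger half of the spectrum of $H$. For an individual target, a drift of norm $a$ achieves the largest possible gain $1+a^2$ until the rate reaches the order of the median eigenvalue.

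These results concern constant $J$, convex potentials, continuous time and convergence in $L^2$. They do not account for the cost of discretizing a large drift. Two questions remain open. The first is whether relative entropy also decays at a rate comparable to $\Gamma$, as it does for kinetic Langevin dynamics [Lu26]. The second is whether the arithmetic mean of [LNP13] can be recovered when $J$ may depend on the constraint and on the whole potential.
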